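\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=70pt]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{On the construction of BDDs and ZDDs\\ representing matroids over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
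A binary decision diagram (BDD) or zero-suppressed binary decision diagram (ZDD) can replace a matroid oracle only after it has been built, and building it requires recognizing equal minors.
This paper shows that, for every fixed finite field, the BDD or ZDD for the independent sets or the bases of a matroid can be computed from a representing matrix and a given order in time polynomial in the sizes of the input and the output.
The degree of the polynomial depends on the field, and over the rationals no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
The proof rests on two structural results, again for a fixed finite field.
First, the number of inequivalent representations of any matroid is at most exponential in its rank and at most polynomial in its number of bases.
Second, in a representable matroid, the number of minors on one side of a partition of the ground set is at least exponential in the connectivity of the partition.
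As an application, representability over any fixed finite field can be decided from the list of bases in polynomial time, and all inequivalent representations can be listed, without using Rota's conjecture.
\end{abstract}
\begin{quote}
\textbf{Keywords:} Binary decision diagram, Matroid, Inequivalent representations, Output-polynomial algorithm
\end{quote}

\section{Introduction}\label{sec:intro}

A \emph{matroid} $M$ consists of a finite ground set $E$ and a non-empty family $\cI(M)$ of \emph{independent} subsets of $E$.
The family is closed under taking subsets, and for each $X\subseteq E$ all maximal independent subsets of $X$ have the same size $r_M(X)$.
The maximal independent sets are the \emph{bases}, and their collection is denoted by $\cB(M)$.
The matroids in this paper mostly come from matrices.

\begin{example}[Representations]\label{eg:rep}
Let $A$ be a matrix over a field $\F$ with columns indexed by $E$.
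The linearly independent sets of columns form a matroid $M[A]$.
It depends only on the row space $V\subseteq\F^E$ of $A$, so we also write $M[V]$ and call $V$ a \emph{representation} of this matroid.
For $\sigma\in\F^E$, let $V\sigma\coloneqq\{v\sigma : v\in V\}$, where products are coordinatewise.
Two representations $V$ and $V'$ are \emph{equivalent} if $V'=V\sigma$ for some nowhere-zero $\sigma$.
For instance, the matrices
\[
\begin{pmatrix}1&0&1&1\\0&1&1&a\end{pmatrix}\qquad(a\in\F\setminus\{0,1\})
\]
give pairwise inequivalent representations of the same matroid. \qed
\end{example}

Emoto, Iwamasa, and Minato~\cite{EIM} proposed to store a matroid as a \emph{binary decision diagram} (\emph{BDD})~\cite{Bryant} or a \emph{zero-suppressed binary decision diagram} (\emph{ZDD})~\cite{Minato} for $\cI(M)$ or $\cB(M)$.
We call these four diagrams the \emph{BDDs/ZDDs for $M$}.
They depend on a total order $e_1\prec\dots\prec e_n$ on $E$, and their nodes correspond to the minors of $M$ on the sets $E\setminus E_i$, where $E_i\coloneqq\{e_1,\dots,e_i\}$.
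The results of~\cite{EIM} identify situations in which these diagrams are small.
They leave the question of whether a small diagram can also be found quickly.
We call an algorithm \emph{output-polynomial} if its running time is polynomial in the total size of its input and output.

Such algorithms were given for graphs by Sekine, Imai, and Tani~\cite{SIT}, and for matrices over $\GF(2)$ and $\GF(3)$ by Imai, Iwata, Sekine, and Yoshida~\cite{IISY}.
Over these two fields all representations of a matroid are equivalent, so equal minors are easy to detect.
Over larger fields a matroid can have exponentially many inequivalent representations.
For a general finite field, we know of no polynomial-time test for whether two matrices define the same matroid.
In this paper, we solve the construction problem for every finite field by showing that no such test is needed.

\subsection*{Our contribution}

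Throughout, $q$ is a fixed prime power and $\F=\GF(q)$, unless the rationals are mentioned.
Constants in running times may depend on $q$.

In Section~\ref{sec:count}, we bound the number $\rho(M)$ of equivalence classes of representations of $M$ over $\F$.
No connectivity assumption is made.

\begin{theorem}\label{thm:intro_count}
The following hold for every matroid $M$ of rank $r$:
\begin{itemize}
\item $\rho(M)\le c_q^{\,r}$, where $c_q\coloneqq(q+1)^{3q(1+\ln q)}$ (proved by Theorem~\ref{thm:rank}).
\item $\rho(M)\le|\cB(M)|^{2q^2\log_2q}$ (proved by Theorem~\ref{thm:bases}).
\end{itemize}
\end{theorem}

For $q\ge4$, both bounds have the right form, and $\log c_q$ is optimal up to a factor $O(\log q)$ (Example~\ref{eg:lines}).

In Section~\ref{sec:width}, we use the first bound to compare minors with the subspaces that represent them.
Let $V\subseteq\F^E$, $M=M[V]$, and $P\subseteq E$.
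For $X\subseteq P$, the subspace
\[
V_X\coloneqq\{v|_{E\setminus P} : v\in V \text{ and } v|_X=0\}
\]
represents the minor obtained by contracting $X$ and deleting $P\setminus X$.
Let $s(P)$ be the number of distinct subspaces $V_X$, and $m(P)$ the number of distinct matroids $M[V_X]$.
Thus $m(P)$ is the number of minors of $M$ on $E\setminus P$, and $m(E_i)$ is the $i$th width of the BDD for $\cB(M)$.
The \emph{connectivity function} of $M$ is $\lambda(P)\coloneqq r_M(P)+r_M(E\setminus P)-r_M(E)$.

\begin{theorem}\label{thm:intro_width}
There are constants $\varepsilon_q,d_q>0$ such that the following hold for all $V\subseteq\F^E$ and $P\subseteq E$:
\begin{itemize}
\item $m(P)\ge2^{\varepsilon_q\lambda(P)}$ (proved by Theorem~\ref{thm:lower}).
\item $m(P)\le s(P)\le m(P)^{d_q}$ (proved by Theorem~\ref{thm:poly}).
\end{itemize}
\end{theorem}

Hence a construction that merges only identical subspaces loses at most a polynomial.
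This gives our main result.

\begin{theorem}\label{thm:intro_construct}
Consider the problem of computing a BDD/ZDD for $M[A]$, of any of the four types, from a matrix $A$ and a total order on its columns.
\begin{itemize}
\item Over every fixed finite field, it has an output-polynomial algorithm (proved by Theorem~\ref{thm:construct}).
\item Over the rationals, it has none unless $\mathrm{P}=\mathrm{NP}$ (proved by Proposition~\ref{prop:rational}).
\end{itemize}
\end{theorem}

The degree that we obtain is $q^{O(q\log q)}$, and we have not tried to optimize it.

Finally, we consider the opposite direction, from a matroid to its matrices.

\begin{theorem}\label{thm:intro_recover}
Let $M$ be any matroid of rank $r$ on $n$ elements.
One can decide whether $M$ is $\F$-representable, and list one representation from each equivalence class, within the following times:
\begin{itemize}
\item $SR^2n^{O(1)}$ from the BDD for $\cB(M)$, where $S$ is its size and $R$ is the maximum of $\rho(N)$ over the minors $N$ of $M$ (proved by Theorem~\ref{thm:recover}).
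\item $(n|\cB(M)|)^{O(1)}$ from the list of bases (proved by Corollary~\ref{cor:list}).
\item $2^{O(r)}n^{O(1)}$ from a rank oracle (proved by Theorem~\ref{thm:oracle}).
\end{itemize}
\end{theorem}

The number $R$ can be exponential in $S$, and we do not obtain a bound polynomial in $S$ alone.

\section{Preliminaries}

\subsection{Matroids}\label{sec:matroids}

We follow Oxley~\cite{Oxley}, where the facts below can be found.
Deletion, contraction, restriction, and the dual are written $M\setminus X$, $M/X$, $M|X$, and $M^*$.
We write $X-e$ and $X+e$ for $X\setminus\{e\}$ and $X\cup\{e\}$.

Let $\cR(M)$ be the set of subspaces $V\subseteq\F^E$ with $M[V]=M$.
A set $J$ is a basis of $M[V]$ if and only if the restriction map $V\to\F^J$ is bijective.
We have $M[V^\perp]=M[V]^*$, and $(V\sigma)^\perp=V^\perp\sigma^{-1}$ for nowhere-zero $\sigma$.
Hence $|\cR(M)|$ and $\rho(M)$ are invariant under duality.

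Fix a basis $J$ and write $V$ as the row space of $[\,I\mid D\,]$, with the identity matrix in the columns $J$.
The non-zero entries of $D$ define a bipartite graph on $E$.
This graph depends only on $M[V]$ and $J$, and its components are the connected components of $M[V]$.
Scaling the entries on a fixed spanning forest to $1$ gives a normal form for the equivalence class of $V$~\cite[Section~6.4]{Oxley}.
Moreover, for any $\sigma\in\F^E$,
\begin{equation}\label{eq:stab}
V\sigma\subseteq V\iff\text{$\sigma$ is constant on each connected component of $M[V]$.}
\end{equation}
Indeed, if $v$ is the row indexed by $j\in J$, then $v\sigma\in V$ if and only if $v\sigma=\sigma_jv$.

Let $U_{a,b}$ be the uniform matroid of rank $a$ on $b$ elements.
For $a\ge2$, contracting $a-2$ elements gives $U_{2,b-a+2}$, and a projective line over $\F$ has $q+1$ points.
Thus
\begin{equation}\label{eq:uniform}
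b\le a+q-1\quad\text{if $a\ge2$ and $U_{a,b}$ is $\F$-representable.}
\end{equation}

A flat is \emph{cyclic} if it is a union of circuits.
We write $f\sqsubseteq e$ if every cyclic flat containing $e$ contains $f$, or equivalently, if every circuit containing $e$ spans $f$.
This relation is a preorder.
It is reversed in $M^*$, since the cyclic flats of $M^*$ are the complements of those of $M$.
Two elements are \emph{clones} if exchanging them is an automorphism.
This holds for $e$ and $f$ if and only if $e\sqsubseteq f$ and $f\sqsubseteq e$ (see also~\cite{GOVW}).
The restriction to a set of pairwise clones is uniform.

\subsection{BDDs and ZDDs}

Let $\cS\subseteq2^E$.
Take the complete decision tree that tests $e_1,\dots,e_n$ in this order, and direct each branch to the terminal $\top$ or $\bot$ according to whether its set belongs to $\cS$.
Each non-terminal node is labeled by an element and has a 0-arc and a 1-arc.
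The BDD for $\cS$ results from exhaustively merging nodes with the same label and the same children, and bypassing nodes whose two children coincide.
For the ZDD, one instead bypasses the nodes whose 1-arc enters $\bot$.
The results are unique, and the reductions take polynomial time~\cite{Bryant,Minato}.
The \emph{size} of a diagram is its number of non-terminal nodes.
Its \emph{$i$th width} is the number of nodes labeled $e_{i+1}$, and its \emph{width} is the largest of these numbers.

We use the correspondence between nodes and minors~\cite{EIM,SIT} in the following form.

\begin{proposition}\label{prop:nodes}
If a BDD/ZDD for $M$ has size $S$, then $M$ has at most $S+1$ minors on $E\setminus E_i$ for each $i$.
For $i<n$, the nodes labeled $e_{i+1}$ in the BDD for $\cB(M)$ correspond bijectively to these minors.
\end{proposition}

\begin{proof}
For $X\subseteq E_i$, let $\cS_X\coloneqq\{Y\subseteq E\setminus E_i : X\cup Y\in\cS\}$.
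If $\cS_X\ne\emptyset$, then following $X$ through the first $i$ levels leads to a node other than $\bot$, and this node determines $\cS_X$.
Every minor is obtained by contracting an independent set and deleting a coindependent set.
Hence, for $\cS=\cI(M)$ (resp.\ $\cB(M)$), the non-empty families $\cS_X$ are exactly the families $\cI(N)$ (resp.\ $\cB(N)$) of the minors $N$ on $E\setminus E_i$.
This proves the first claim.
All members of $\cB(N)$ have the same size, so membership in $\cB(N)$ depends on $e_{i+1}$.
Thus its node is not bypassed in the BDD, which proves the second claim.
\end{proof}

\section{Numbers of inequivalent representations}\label{sec:count}

\subsection{Related work}

Kahn~\cite{Kahn} conjectured that $\rho(M)$ is bounded for $3$-connected matroids.
Oxley, Vertigan, and Whittle~\cite{OVW} showed that this holds for $q=5$ and fails for every larger $q$.
Geelen and Whittle~\cite{GW} proved boundedness for $4$-connected matroids over prime fields, and this fails over non-prime fields of order at least $9$~\cite{GGW}.
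The minors at the nodes of a BDD need not even be connected.
We therefore need a bound for all matroids, and it must not depend on the number of elements.

Our tool is the freedom of an element, which was introduced by Duke~\cite{Duke} and applied to representations in~\cite{GOVW,GW,GWcert}.
Lemmas~\ref{lem:freedom}--\ref{lem:min} belong to this theory; in particular, Lemma~\ref{lem:min} is due to Geelen and Whittle~\cite{GWcert}.
We include their short proofs.
Lemma~\ref{lem:extend} is a direct consequence.
The new steps are Lemmas~\ref{lem:total} and~\ref{lem:loose}, which limit how many elements can be free at once.

\subsection{Freedom of an element}

A \emph{clone extension} of $M$ at $e$ is a matroid $M'$ on a finite set $E\cup Z$ such that $Z\cap E=\{e\}$, $M'|E=M$, and the elements of $Z$ are pairwise clones in $M'$.
The \emph{freedom} $\gamma_M(e)$ is the supremum of $r_{M'}(Z)$ over all clone extensions.
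It is $0$ for a loop and $\infty$ for a coloop.
The \emph{cofreedom} is $\gamma^*_M(e)\coloneqq\gamma_{M^*}(e)$.

\begin{lemma}\label{lem:freedom}
The following hold for distinct $e,f\in E$:
\begin{enumerate}
\item[(i)] $\gamma_{M\setminus f}(e)\ge\gamma_M(e)$ and $\gamma_{M/f}(e)\ge\gamma_M(e)-1$.
\item[(ii)] If $\gamma_{M/f}(e)<\gamma_M(e)$, then $f\sqsubseteq e$.
\item[(iii)] $\gamma_M(e)\le r_M(C)$ for every circuit $C$ containing $e$.
In particular, an element of freedom at least $2$ is not a loop and is not parallel to another element.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M'$ be a clone extension at $e$ with clone set $Z$.
Then $M'\setminus f$ and $M'/f$ are clone extensions of $M\setminus f$ and $M/f$.
The rank of $Z$ is unchanged in the former.
In the latter it drops by at most one, and only if $Z$ spans $f$.
This gives (i).
If $C$ is a circuit of $M$ containing $e$, then $C-e$ spans $e$ and is disjoint from $Z$, so it spans all of $Z$.
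This gives (ii) and (iii).
\end{proof}

Suppose that $M$ is represented by vectors $(x_g)_{g\in E}$ and that $e$ is not a coloop.
Define
\[
L_e\coloneqq\bigcap_{C}\spn\{x_g : g\in C-e\},
\]
where $C$ ranges over the circuits containing $e$.
This subspace is determined by $M$ and the vectors other than $x_e$.
It contains $x_f$ whenever $f\sqsubseteq e$, and in particular it contains $x_e$.

\begin{lemma}\label{lem:space}
$\dim L_e\le\gamma_M(e)$.
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_\ell$ be a basis of $L_e$, where we may assume $\ell\ge1$.
Adjoin indeterminates $t_{ij}$ to $\F$ and put $y_i\coloneqq\sum_jt_{ij}b_j$ for $i=1,\dots,\ell$.
For $Y\subseteq E-e$, the span of $\{x_g: g\in Y\}$ contains $y_1$ if and only if it contains $L_e$, and this holds if and only if $Y$ spans $e$ in $M$.
Hence replacing $x_e$ by $y_1$ does not change the matroid.
Now add $y_2,\dots,y_\ell$ as new elements.
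The vectors $y_i$ are linearly independent.
Any two of them are exchanged by a field automorphism that fixes all the other vectors, so they are clones.
\end{proof}

\begin{lemma}\label{lem:min}
If $M$ is $\F$-representable, then $\min\{\gamma_M(e),\gamma^*_M(e)\}\le q-1$ for every $e\in E$.
\end{lemma}

\begin{proof}
Otherwise, let $N$ be a minimal minor containing $e$ in which both values are at least $q$.
Let $f$ be another element of $N$.
By the dual of Lemma~\ref{lem:freedom}(i), contracting $f$ does not decrease the cofreedom of $e$.
It must therefore decrease the freedom, and so $f\sqsubseteq e$ in $N$.
The dual argument gives $e\sqsubseteq f$.
Thus all elements of $N$ are clones, and $N$ is uniform.
Since $e$ is neither a loop nor a coloop of $N$, Lemma~\ref{lem:freedom}(iii) shows that both $N$ and $N^*$ have rank at least $q$.
This contradicts~\eqref{eq:uniform}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:intro_count}}

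We may assume that $M$ is $\F$-representable, since otherwise $\rho(M)=0$.

\begin{lemma}\label{lem:extend}
The following hold:
\begin{enumerate}
\item[(i)] If $e$ is not a coloop, then $\rho(M)\le(q+1)^{\max\{\gamma_M(e)-1,\,0\}}\rho(M\setminus e)$.
\item[(ii)] $|\cR(M)|\le q^{(q-1)|E|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be an element that is not a coloop, and put $\gamma\coloneqq\gamma_M(e)$.
Fix $V'\in\cR(M\setminus e)$ and a matrix whose rows form a basis of $V'$.
Each member of $\cR(M)$ that restricts to $V'$ is obtained by appending one column to this matrix.
If there is such a column, then all of them lie in the same space $L_e$, which has dimension at most $\gamma$.
So there are at most $q^\gamma$ of them.
Up to scaling, there is one if $e$ is a loop, and at most $1+q+\dots+q^{\gamma-1}\le(q+1)^{\gamma-1}$ otherwise.
Letting $V'$ range over one member of each equivalence class gives (i).

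For (ii), Lemma~\ref{lem:min} and duality allow us to assume that some $e$ has freedom at most $q-1$.
Then $|\cR(M)|\le q^{q-1}|\cR(M\setminus e)|$, and induction applies.
\end{proof}

Next we show that the total freedom, suitably truncated, is linear in the rank.
Let
\[
\varphi_M(e)\coloneqq\max\{\min\{\gamma_M(e),q\}-1,\,0\}.
\]

\begin{lemma}\label{lem:total}
If $M$ has rank $r$, then $\sum_{e\in E}\varphi_M(e)\le3(q-1)r$.
\end{lemma}

\begin{proof}
We use induction on $r$.
If no element has freedom at least $2$, then the sum is zero.
Otherwise, choose $f$ maximal with respect to $\sqsubseteq$ among the elements of freedom at least $2$.
It is not a loop, so $M/f$ has rank $r-1$.
Let
\[
T\coloneqq\{e\in E-f : \varphi_{M/f}(e)<\varphi_M(e)\}.
\]
By Lemma~\ref{lem:freedom}, each $e\in T$ satisfies $2\le\gamma_M(e)\le q$, $\varphi_{M/f}(e)=\varphi_M(e)-1$, and $f\sqsubseteq e$.
The maximality of $f$ gives $e\sqsubseteq f$ as well.
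Hence the elements of $T+f$ are pairwise clones, and $M|(T+f)$ is uniform.

Suppose that $T$ contains an element $e$.
In any representation, the vectors of $T+f$ lie in $L_e$, so $T+f$ has rank at most $q$ by Lemma~\ref{lem:space}.
Its rank is at least $2$ by Lemma~\ref{lem:freedom}(iii).
Thus~\eqref{eq:uniform} gives $|T+f|\le2q-1$.
In every case, therefore,
\[
\sum_{e\in E}\varphi_M(e)\le\sum_{e\in E-f}\varphi_{M/f}(e)+\varphi_M(f)+|T|\le3(q-1)(r-1)+(q-1)+2(q-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rank}
Every matroid $M$ of rank $r$ satisfies $\rho(M)\le c_q^{\,r}$.
\end{theorem}

\begin{proof}
We delete elements one at a time until at most $3r$ remain.
Suppose that the current matroid $N$ has rank $r$ and $j>3r$ elements.
By Lemma~\ref{lem:total}, some element $e$ satisfies
\[
\varphi_N(e)\le\lfloor3(q-1)r/j\rfloor<q-1.
\]
Then $\gamma_N(e)<q$.
So $e$ is not a coloop, deleting it preserves the rank, and Lemma~\ref{lem:extend}(i) gives $\rho(N)\le(q+1)^{\varphi_N(e)}\rho(N\setminus e)$.
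The sum of these exponents is at most
\[
\sum_{j=3r+1}^{3(q-1)r}\frac{3(q-1)r}{j}\le3qr\ln q.
\]
By Lemma~\ref{lem:extend}(ii), the final matroid has at most $q^{3(q-1)r}\le(q+1)^{3qr}$ representations.
Multiplying the two bounds proves the theorem.
\end{proof}

We call an element \emph{loose} if its freedom and its cofreedom are both at least $2$.

\begin{lemma}\label{lem:loose}
If $M$ has $\ell$ loose elements, then $|\cB(M)|\ge2^{\ell/(2q+1)}$.
\end{lemma}

\begin{proof}
We use induction on $|E|$ and may assume $\ell\ge1$.
For distinct loose elements $e$ and $f$, say that $f$ \emph{affects} $e$ if $e$ is not loose in $M/f$ or not loose in $M\setminus f$.

Fix $e$ and a representation of $M$.
Contraction does not decrease cofreedom.
So if $e$ is not loose in $M/f$, then $\gamma_M(e)=2$ and $f\sqsubseteq e$ by Lemma~\ref{lem:freedom}.
In this case $x_e$ and $x_f$ lie in $L_e$, which has dimension at most $2$.
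Loose elements are pairwise non-parallel non-loops, so there are at most $q$ such elements $f$.
Dually, there are at most $q$ loose elements $f$ such that $e$ is not loose in $M\setminus f$.

Thus each loose element is affected by at most $2q$ others.
By averaging, some loose element $f$ affects at most $2q$ others.
Both $M/f$ and $M\setminus f$ then have at least $\ell-(2q+1)$ loose elements.
Since $f$ is neither a loop nor a coloop,
\[
|\cB(M)|=|\cB(M/f)|+|\cB(M\setminus f)|\ge2\cdot2^{\ell/(2q+1)-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bases}
Every matroid $M$ satisfies $\rho(M)\le|\cB(M)|^{2q^2\log_2q}$.
\end{theorem}

\begin{proof}
As long as possible, delete an element of freedom at most $1$ or contract an element of cofreedom at most $1$.
By Lemma~\ref{lem:extend}(i) and its dual, no step decreases $\rho$.
Let $N$ be the final minor and $\ell$ its number of elements, all of which are loose.
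Lemma~\ref{lem:loose} gives $\ell\le(2q+1)\log_2|\cB(N)|\le(2q+1)\log_2|\cB(M)|$.
Lemma~\ref{lem:extend}(ii) gives $\rho(M)\le\rho(N)\le q^{(q-1)\ell}$.
The theorem follows since $(q-1)(2q+1)\le2q^2$.
\end{proof}

Theorems~\ref{thm:rank} and~\ref{thm:bases} together give Theorem~\ref{thm:intro_count}.

\begin{example}[Matroid with many representations]\label{eg:lines}
We have $\rho(U_{2,q+1})=(q-2)!$, because a projective transformation of a line is determined by the images of three points.
The direct sum of $t$ copies has rank $2t$, has $\binom{q+1}{2}^t$ bases, and has $((q-2)!)^t$ inequivalent representations.
Thus $c_q$ cannot be replaced by a number smaller than $\sqrt{(q-2)!}$. \qed
\end{example}

\section{Widths and construction of BDDs and ZDDs}\label{sec:width}

Section~\ref{sec:bounds} proves the bounds on widths, and Section~\ref{sec:construct} derives the construction algorithm from them.
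Section~\ref{sec:recover} recovers matrices from a BDD.

\subsection{Lower bounds on widths in terms of connectivity functions}\label{sec:bounds}

\subsubsection{Related work}

For an $\F$-representable matroid, $m(P)$ is at most the number of subspaces of $\F^{\lambda(P)}$~\cite{FMN,Kral}.
Emoto, Iwamasa, and Minato~\cite{EIM} proved the upper bound $2^{\lambda(P)}$ for partition and nested matroids.
They also showed that a uniform matroid has exactly $\lambda(P)+1$ minors on $E\setminus P$.
An exponential lower bound therefore fails over infinite fields.
For $q=2$, a matroid determines its representing subspace, and the bound $m(P)\ge2^{\lambda(P)}$ is immediate from Lemma~\ref{lem:square} below.
For larger $q$, we must control how many subspaces define the same minor.

\subsubsection{Proof of Theorem~\ref{thm:intro_width}}

Fix $V\subseteq\F^E$ and $P\subseteq E$.
Let $M\coloneqq M[V]$, $Q\coloneqq E\setminus P$, and $k\coloneqq\lambda(P)$.
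We begin with a standard reduction to $k$ coordinates.

\begin{lemma}\label{lem:square}
There is an injective map $\pi$ from $\{V_X : X\subseteq P\}$ to the set of subspaces of $\F^k$ with the following properties:
\begin{enumerate}
\item[(i)] The matroid $M[\pi(U)]$ is determined by $M[U]$.
\item[(ii)] There is a basis $w_1,\dots,w_k$ of $\F^k$ such that, for every $Y\subseteq\{1,\dots,k\}$, the subspace $W_Y\coloneqq\spn\{w_a : a\in Y\}$ lies in the image of $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis $Q_0$ of $M/P$ and extend it by a set $Q_1$ to a basis of $M|Q$.
Likewise, choose a basis $P_0$ of $M/Q$ and extend it by $P_1$ to a basis of $M|P$.
Then $|P_1|=|Q_1|=k$, and both $P_0\cup P_1\cup Q_0$ and $P_0\cup Q_0\cup Q_1$ are bases of $M$.
For $U=V_X$, let
\[
U'\coloneqq\{u\in U : u|_{Q_0}=0\},\qquad\pi(U)\coloneqq\{u|_{Q_1} : u\in U'\}\subseteq\F^{Q_1}.
\]
We have $V_P\subseteq U\subseteq V_\emptyset$.
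Since $Q_0$ is a basis of $M[V_P]$, we get $U=V_P\oplus U'$.
Since $Q_0\cup Q_1$ is a basis of $M[V_\emptyset]$, the space $U'$ is determined by $\pi(U)$.
Hence $\pi$ is injective.
Property (i) holds because $M[\pi(U)]=(M[U]/Q_0)|Q_1$.

For $a\in P_1$, let $v_a\in V$ be the vector that is $1$ at $a$ and $0$ on the rest of $P_0\cup P_1\cup Q_0$, and put $w_a\coloneqq v_a|_{Q_1}$.
A linear combination of the $v_a$ that vanishes on $Q_1$ vanishes on the basis $P_0\cup Q_0\cup Q_1$, and hence is zero.
So the $w_a$ form a basis of $\F^{Q_1}$.
For $Y\subseteq P_1$ and $X=P_0\cup(P_1\setminus Y)$, we have $\pi(V_X)=W_Y$.
\end{proof}

Let $K\coloneqq\lceil4q^2c_q^2\rceil+1$ and $\varepsilon_q\coloneqq1/(2K)$.
The next proof considers subspaces $W_Y$ whose dimension is a small fraction of $k$.
This is why we need Theorem~\ref{thm:rank}, whose exponent is the rank and not the number of elements.

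\begin{theorem}\label{thm:lower}
$m(P)\ge2^{\varepsilon_qk}$.
\end{theorem}

\begin{proof}
Let $\mu$ be the number of distinct matroids $M[W_Y]$.
By Lemma~\ref{lem:square}, we have $m(P)\ge\mu$.
These matroids have $k+1$ different ranks, which suffices when $k<K$.
Assume $k\ge K$ and put $h\coloneqq\lfloor k/K\rfloor\ge\varepsilon_qk$.
We show that $\mu\ge2^h$.

Let $\supp(Y)$ be the union of the supports of the vectors $w_a$ with $a\in Y$.
It is the set of non-loops of $M[W_Y]$.
Call $Y$ \emph{irredundant} if $\supp(Y-a)\ne\supp(Y)$ for all $a\in Y$.
Distinct subsets of an irredundant set have distinct supports.
So we are done if there is an irredundant set of size at least $h$.

Suppose that there is none.
A minimal subset of $Y$ with support $\supp(Y)$ is irredundant.
Hence every set $Y$ of size $2h$ has a subset $H$ of size $h$ with $\supp(H)=\supp(Y)$.
For each matroid $N$ of the form $M[W_Y]$, fix a basis $J_N$ and one representative of each equivalence class in $\cR(N)$.
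We encode a set $Y$ of size $2h$ by the following data:
\begin{itemize}
\item the matroid $N=M[W_Y]$, which has rank $2h$;
\item the representative $U$ of the class of $W_Y$;
\item the restriction to $J_N$ of a nowhere-zero vector $\sigma$ with $W_Y=U\sigma$;
\item the set $H$.
\end{itemize}

These data determine $Y$.
For $a\in H$, the vector $u_a\coloneqq w_a\sigma^{-1}$ lies in $U$, and its restriction to the basis $J_N$ is known.
Hence $u_a$ is known, and comparing it with $w_a$ reveals $\sigma$ on the support of $w_a$.
We thus know $\sigma$ on $\supp(H)=\supp(Y)$, outside which every vector of $U$ vanishes.
This determines $W_Y=U\sigma$, and then $Y=\{a : w_a\in W_Y\}$.

By Theorem~\ref{thm:rank}, there are at most $c_q^{2h}$ choices for $U$ once $N$ is given.
Therefore
\[
\binom{k}{2h}\le\mu\,c_q^{2h}\,q^{2h}\binom{k}{h}.
\]
On the other hand, $k-h\ge(K-1)h\ge2h$ gives
\[
\binom{k}{2h}\Big/\binom{k}{h}=\prod_{i=0}^{h-1}\frac{k-h-i}{2h-i}\ge\Bigl(\frac{K-1}{2}\Bigr)^h\ge(2q^2c_q^2)^h.
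\]
It follows that $\mu\ge2^h$.
\end{proof}

\begin{theorem}\label{thm:poly}
$m(P)\le s(P)\le q^{(q-1)k}m(P)\le m(P)^{d_q}$, where $d_q\coloneqq1+(q-1)(\log_2q)/\varepsilon_q$.
\end{theorem}

\begin{proof}
The first inequality is clear.
By Lemma~\ref{lem:square}, the subspaces $V_X$ that define a given minor are mapped injectively into $\cR(N)$ for a single matroid $N$ on $k$ elements.
So Lemma~\ref{lem:extend}(ii) gives the second inequality.
The third follows from Theorem~\ref{thm:lower}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:poly} together give Theorem~\ref{thm:intro_width}.
Both constants must depend on $q$.

\begin{example}[Partition matroid]
Let $2t\le q+1$, so that $U_{t,2t}$ is $\F$-representable.
Let $M$ be the direct sum of $j$ copies, and let $P$ contain $t$ elements from each copy.
Then $\lambda(P)=tj$, $s(P)=2^{tj}$, and $m(P)=(t+1)^j$. \qed
\end{example}

We also obtain a two-sided estimate for the best order.
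The \emph{pathwidth} $\pw(M)$ is the minimum of $\max_i\lambda(E_i)$ over all total orders on $E$.

\begin{corollary}
Let $M$ be an $\F$-representable matroid on a non-empty set.
The minimum width of the BDD for $\cB(M)$ over all total orders lies between $2^{\varepsilon_q\pw(M)}$ and $q^{\pw(M)^2}$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:nodes}.
The lower bound follows from Theorem~\ref{thm:lower}.
The upper bound is the known one, and follows from Lemma~\ref{lem:square} since $\F^k$ has at most $q^{k^2}$ subspaces.
\end{proof}

\subsection{Construction from a matrix}\label{sec:construct}

For a subspace $U$ and a coordinate $e$, let $U\setminus e$ be obtained by dropping the coordinate $e$ from all vectors of $U$.
Let $U/e$ be obtained by dropping it from the vectors of $U$ that vanish at $e$.
These subspaces represent $M[U]\setminus e$ and $M[U]/e$.
Algorithm~\ref{alg:construct} is the usual top-down construction (compare~\cite{IISY,SIT}), except that it never compares matroids.

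\begin{algorithm}[ht]
\caption{Algorithm for constructing a BDD/ZDD}\label{alg:construct}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A matrix $A$ over $\F$ with columns $e_1\prec\dots\prec e_n$, and a type of diagram
\Statex \textbf{Output:} The BDD/ZDD of that type for $M[A]$
\State Let level $0$ consist of the row space $V$ of $A$.
\For{$i=1,\dots,n$ and each subspace $U$ in level $i-1$}
\State Label $U$ with $e_i$.
\State Add $U\setminus e_i$ and $U/e_i$ to level $i$, merging identical subspaces.
\State Direct the 0-arc of $U$ to $U\setminus e_i$ and the 1-arc to $U/e_i$.
\State If $e_i$ is a loop of $M[U]$, redirect the 1-arc to $\bot$.
\State If bases are required and $e_i$ is a coloop of $M[U]$, redirect the 0-arc to $\bot$.
\EndFor
\State Replace the unique subspace in level $n$ by $\top$.
\State \Return the graph obtained by applying the reduction rules.
\end{algorithmic}
\end{algorithm}

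\begin{theorem}\label{thm:construct}
Algorithm~\ref{alg:construct} is correct.
Its running time is polynomial in the size of $A$ and the size $S$ of its output.
\end{theorem}

\begin{proof}
Let $N$ be a matroid with an element $e$.
The independent sets of $N$ avoiding $e$ are those of $N\setminus e$.
Those containing $e$ correspond to the independent sets of $N/e$, except that there are none if $e$ is a loop.
The same holds for bases, except that no basis avoids a coloop.
By induction from level $n$, the node $U$ therefore represents $\cI(M[U])$ or $\cB(M[U])$, as required.
Every path from the root to $\top$ tests all elements, so either set of reduction rules can be applied.

Level $i$ consists of the subspaces $V_X$ with $X\subseteq E_i$.
By Theorem~\ref{thm:poly} and Proposition~\ref{prop:nodes}, their number is
\[
s(E_i)\le m(E_i)^{d_q}\le(S+1)^{d_q}.
\]
Storing each subspace in reduced row echelon form, we can compute its children and test equality in polynomial time.
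The reduction is polynomial in the number of nodes created.
\end{proof}

\begin{corollary}
Given a matrix $A$ over $\F$ and a BDD/ZDD of a specified type and order, one can decide in polynomial time whether it is the diagram for $M[A]$.
\end{corollary}

\begin{proof}
Let $S$ be the size of the given diagram, and run Algorithm~\ref{alg:construct}.
Answer no if a level grows beyond $(S+1)^{d_q}$ subspaces.
Otherwise, compare the two diagrams.
\end{proof}

The restriction on the field cannot be dropped.

\begin{proposition}\label{prop:rational}
Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm computes a BDD/ZDD for $M[A]$ from a rational matrix $A$ and a total order on its columns.
\end{proposition}

\begin{proof}
Khachiyan~\cite{Khachiyan} proved that it is NP-hard to decide whether a given rational $r\times n$ matrix $A$ has a singular $r\times r$ submatrix, that is, whether $M[A]\ne U_{r,n}$.
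Each BDD/ZDD for $U_{r,n}$ has size at most $n(n+1)$ and is easy to write down.
Run the supposed algorithm on $A$ for the time that it would need for an output of this size.
Then $M[A]=U_{r,n}$ if and only if it stops and returns the diagram for $U_{r,n}$.
\end{proof}

Theorem~\ref{thm:construct} and Proposition~\ref{prop:rational} together give Theorem~\ref{thm:intro_construct}.

\subsection{Application: recovering matrices from a BDD}\label{sec:recover}

In this subsection, $M$ is an arbitrary matroid.
Mayhew~\cite{Mayhew} showed that a fixed minor can be detected in polynomial time from the list of bases.
So polynomial-time recognition of $\F$-representability from this list would follow from Rota's conjecture, which asserts that there are finitely many excluded minors, and whose proof was announced in~\cite{Rota}.
Our algorithm does not use the conjecture, and it also finds all the representations.

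We work upward through the BDD for $\cB(M)$.
Consider a node with label $e$ and minor $N$, where $e$ is neither a loop nor a coloop of $N$.
Let $T$ be the set of the other elements of $N$, and put $N_0\coloneqq N\setminus e$ and $N_1\coloneqq N/e$.

If $U\in\cR(N)$, then $U/e$ is a hyperplane of $U\setminus e$.
Conversely, suppose that $U_0\in\cR(N_0)$, $U_1\in\cR(N_1)$, and $U_1\subseteq U_0$.
Then $U_1$ is the kernel of a non-zero linear functional $\psi$ on $U_0$, which is unique up to scaling.
Appending $\psi$ as the coordinate $e$ gives a representation of $N$, because $\cB(N)$ is determined by $\cB(N_0)$ and $\cB(N_1)$.
Denote its equivalence class by $[U_0,U_1]$.
Note that $[U_0\tau,U_1\tau]=[U_0,U_1]$ for nowhere-zero $\tau$.

Consequently, the classes of representations of $N$ are exactly the classes $[U_0,U_1\sigma]$, where $U_0$ and $U_1$ range over representatives for $N_0$ and $N_1$, and $\sigma$ is a nowhere-zero vector in the linear space
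\[
\Sigma\coloneqq\{\sigma\in\F^T : U_1\sigma\subseteq U_0\}.
\]
Let $\kappa_j$ be the number of connected components of $N_j$.

\begin{lemma}\label{lem:sigma}
If $\Sigma$ contains a nowhere-zero vector, then $\dim\Sigma\le\max\{\kappa_0,\kappa_1\}+q-2$.
\end{lemma}

\begin{proof}
After rescaling $U_1$, which does not change $\dim\Sigma$, we may assume that $U_1\subseteq U_0$.
Then $N$ is represented in the dual space of $U_0$ by the coordinate functionals $x_g$ for $g\in T$, together with $x_e\coloneqq\psi$.
For $\sigma\in\Sigma$, define the functional $\theta_\sigma(u)\coloneqq\psi(u\sigma)$ on $U_1$.
The map $\sigma\mapsto\theta_\sigma$ is linear.
Its kernel is $\{\sigma : U_1\sigma\subseteq U_1\}$, which has dimension $\kappa_1$ by~\eqref{eq:stab}.

Extend $\theta_\sigma$ to a functional $\theta$ on $U_0$.
Let $C$ be a circuit of $N$ containing $e$, and let $u\in U_0$ vanish on $C-e$.
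Since $\psi$ lies in the span of $\{x_g: g\in C-e\}$, we have $\psi(u)=0$, that is, $u\in U_1$.
The vector $u\sigma\in U_0$ also vanishes on $C-e$, so $\theta(u)=\psi(u\sigma)=0$.
This shows that $\theta$ lies in the span of $\{x_g: g\in C-e\}$.
As $C$ was arbitrary, $\theta\in L_e$.
The non-zero functional $\psi\in L_e$ vanishes on $U_1$, so the $\theta_\sigma$ form a space of dimension at most $\dim L_e-1$.
By Lemma~\ref{lem:space},
\[
\dim\Sigma\le\kappa_1+\gamma_N(e)-1.
\]
The condition $U_1\sigma\subseteq U_0$ is equivalent to $U_0^\perp\sigma\subseteq U_1^\perp$.
Hence the same argument for $N^*$ gives $\dim\Sigma\le\kappa_0+\gamma_N^*(e)-1$.
Lemma~\ref{lem:min} completes the proof.
\end{proof}

\begin{theorem}\label{thm:recover}
Given the BDD for $\cB(M)$, of size $S$, one can list one representation from each equivalence class for $M$ in time $SR^2n^{O(1)}$, where $R$ is the maximum of $\rho(N)$ over the minors $N$ of $M$.
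\end{theorem}

\begin{proof}
We compute such a list for the minor at every node, starting with the empty matroid at $\top$.
If an arc of a node enters $\bot$, then its label is a loop or a coloop.
We then add a loop or a coloop to each representation of the other child.

For any other node, we process each of the at most $R^2$ pairs $(U_0,U_1)$ from the lists of its children.
Compute $\Sigma$ by linear algebra, and choose $j\in\{0,1\}$ with $\kappa_j$ maximum.
By~\eqref{eq:stab}, the space $\Sigma$ is closed under multiplication by vectors that are constant on each component of $N_j$.
Thus $\Sigma=\bigoplus_G\Sigma_G$, where $G$ ranges over these components and $\Sigma_G$ consists of the vectors of $\Sigma$ supported in $G$.
Moreover, multiplying $\sigma$ by a nowhere-zero vector of this kind does not change $[U_0,U_1\sigma]$, since such a vector fixes $U_0$ or $U_1\sigma$.

If some $\Sigma_G$ is zero or $\dim\Sigma>\kappa_j+q-2$, then $\Sigma$ has no nowhere-zero vector, by Lemma~\ref{lem:sigma} in the second case, and we discard the pair.
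Otherwise, we try all ways of choosing a non-zero vector in each $\Sigma_G$ up to scaling.
Their number is at most
\[
\prod_G(q+1)^{\dim\Sigma_G-1}\le(q+1)^{q-2}.
\]
Whenever the sum $\sigma$ of the chosen vectors is nowhere zero, we record $[U_0,U_1\sigma]$.
Duplicates are removed with the normal form of Section~\ref{sec:matroids}.
Each pair takes time $n^{O(1)}$.
\end{proof}

\begin{corollary}\label{cor:list}
Given the list of bases of $M$, one can decide whether $M$ is $\F$-representable and list all its inequivalent representations in polynomial time.
\end{corollary}

\begin{proof}
Reducing the trie of the list gives the BDD for $\cB(M)$, whose size is at most $n|\cB(M)|$.
No minor of $M$ has more bases than $M$, so $R\le|\cB(M)|^{2q^2\log_2q}$ by Theorem~\ref{thm:bases}.
Now apply Theorem~\ref{thm:recover}.
\end{proof}

Theorem~\ref{thm:rank} also gives an algorithm when only an oracle is available.
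Here exponential dependence on the rank is unavoidable, since certifying that a spike of rank $r>q^3$ is $\F$-representable takes at least $2^{r/2}$ rank values~\cite[Theorem~2.1]{GWcert}.

\begin{theorem}\label{thm:oracle}
Given a rank oracle for a matroid $M$ of rank $r$ on $n$ elements, one can list all inequivalent representations of $M$ over $\F$ in time $2^{O(r)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Order the elements so that $E_r$ is a basis, and represent $M|E_r$ by the identity matrix.
For $i=r+1,\dots,n$, append each of the $q^r$ possible columns to each matrix in the list for $M|E_{i-1}$.
Every class of representations of $M|E_i$ arises in this way.
We keep one matrix for each such class, so every list has length at most $c_q^{\,r}$ by Theorem~\ref{thm:rank}.

To test a candidate $A$, we check, for each of the $q^r$ linear functionals on $\F^r$, that the columns on which it vanishes form a flat of $M|E_i$.
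The flats of $M[A]$ are exactly the intersections of these sets.
So the test succeeds if and only if every flat of $M[A]$ is a flat of $M|E_i$, that is, $M[A]$ is a quotient of $M|E_i$.
A quotient of the same rank equals the original matroid~\cite[Section~7.3]{Oxley}.
Hence the test succeeds if and only if $M[A]=M|E_i$.
\end{proof}

Theorem~\ref{thm:recover}, Corollary~\ref{cor:list}, and Theorem~\ref{thm:oracle} together give Theorem~\ref{thm:intro_recover}.

\end{document}
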